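# A half-exponential threshold for the source condition in joint Kullback–Leibler regularization

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When the Kullback–Leibler functional is both the residual and the regularizer for a positive compact integral operator on $L^1$, a bounded source element $w$ is known to give the rate $O(\sqrt\delta)$. This paper determines how far boundedness can be relaxed, under the usual positivity assumptions, for bounded exact data and deterministic noise. For every non-decreasing $\Psi$ with $\Psi(t)\ge t^2$, we find all $L^1$ rates that are valid throughout the class $\int|w|\Psi(|w|)<\infty$. The rate $O(\sqrt\delta)$ is valid if and only if $\Psi(C\Psi(Ct))\ge e^t$ for some $C$ and all large $t$. For $w\in L^p$, $1<p<\infty$, the worst-case rate is only logarithmic, with sharp exponent $(p-1)/2$, however the regularization parameter is chosen. If $p\ge2$, a least squares residual attains $O(\sqrt\delta)$ on the same examples and data. The examples have unbounded kernels, which is shown to be necessary.

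KEY WORDS: ill-posed problems; Kullback–Leibler distance; source condition; lower bounds; half-exponential function

## 1. INTRODUCTION

Let

$$Ax=y \tag{1}$$

be an integral equation of the first kind, in which $A:L^1(\Omega)\to L^1(\Sigma)$ is compact and has a non-negative kernel. Write $d$ for the Kullback–Leibler (KL) functional. Given a prior estimate $x^*$ and data with $d(y^\delta,y)\le\delta^2$, Resmerita and Anderssen [1] approximate the maximum entropy solution $\bar x$ of (1) by the minimizer $x_\alpha^\delta$ of

$$d(y^\delta,Ax)+\alpha\,d(x,x^*),\qquad x\ge0. \tag{2}$$

They prove that $\|x_\alpha^\delta-\bar x\|_1=O(\sqrt\delta)$ for $\alpha\sim\delta$, provided that the source condition

$$\ln(\bar x/x^*)=A^*w \tag{3}$$

holds with $w\in L^\infty(\Sigma)$.

With a least squares residual and the same regularizer, $w\in L^2(\Sigma)$ is enough [2]. Near data that are bounded and bounded away from zero, the KL residual agrees to second order with a weighted least squares residual. One might therefore expect $w\in L^2$ to be enough for (2) as well. This is false, and no $L^p$ with $p<\infty$ is enough. On the other hand, boundedness of $w$ is not needed.

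Under assumptions (A1)–(A4) of Section 3, which are those of [1] together with bounded exact data and (3), we prove the following.

(i) Let $\Psi$ be non-decreasing with $\Psi(t)\ge t^2$. A function $\rho(\delta)$ is a convergence rate for all problems with $\int|w|\Psi(|w|)<\infty$ if and only if, for some $C\geq 1$, it dominates a constant multiple of

$$R_C(\delta)=\inf_{L\ge2}\left[\delta^2L+\frac1L+\frac1{\Psi(C\ln\Psi(L))}\right]^{1/2} \tag{4}$$

for small $\delta$.

(ii) For such $\Psi$, the rate $O(\sqrt\delta)$ holds throughout the class if and only if

$$\Psi(C\Psi(Ct))\ge e^t\quad\text{for some } C\ge1 \text{ and all large } t. \tag{5}$$

Up to dilation, the dividing line is thus formed by the *half-exponential* functions, that is, the increasing solutions of $\Psi\circ\Psi=\exp$ (see [3]).

(iii) For $w\in L^p$, $1<p<\infty$, the error is $O(|\ln\delta|^{-(p-1)/2})$, and the exponent cannot be increased. The sharp exponent is also found for operators that map $L^1$ into a smaller Lebesgue space.

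The lower bounds hold even if $\alpha$ is chosen with knowledge of $\bar x$. In the examples, $A$ is injective, $x^*=1$, and the solution and all data lie between fixed positive constants. For $p\ge2$, the loss in (iii) is caused by the residual alone, because least squares recovers $\bar x$ from the same data at the rate $O(\sqrt\delta)$.

Section 2 reviews earlier work and describes the mechanism. Section 3 fixes the assumptions. An error estimate for unbounded source elements is derived in Section 4, and the examples are built in Section 5. The two are matched in Section 6.

## 2. THE SOURCE CONDITION AND THE RESIDUAL

### 2.1. Quadratic residuals

The rate $O(\sqrt\delta)$ for entropy regularization with a Hilbert space residual is due to Eggermont [2] and to Engl and Landl [4]. The source element there belongs to the data space, typically $L^2(\Sigma)$. The survey [5] presents these results alongside those of [1].

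### 2.2. The KL residual

Error estimates for general convex residuals, with a source element in the dual of the data space, were obtained by Benning and Burger [6]. Bungert *et al.* [7] treat $\varphi$-divergences with a continuous source element. Mirciu and Resmerita [8] derive higher order estimates, including estimates for (2), with a bounded source element and an operator that maps into $L^\infty$.

The closest result on square-integrable source elements is that of Werner and Hohage [9, Remark 4.1]. They assume that the images of all admissible $x$ are uniformly bounded. The KL residual then dominates the squared $L^2$ distance, and Hilbert space source conditions carry over. Section 6 shows that, without such a bound, this transfer can fail even when the solution and the data are bounded.

### 2.3. Converse results and related techniques

Converse results for individual solutions are known in Hilbert spaces [10], and in Banach spaces when the residual is a power of a norm [11]. We know of no earlier result identifying the integrability of $w$ that the KL residual requires.

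Our upper estimate combines two existing ideas. One is to replace the source element by an approximation, as in Hofmann's approximate source conditions [12]. The other is to measure the error by the Bregman distance with reversed arguments, as proposed by Kindermann [13]. The examples are assembled by a standard gliding hump argument. Their main new ingredient is the three-dimensional problem of Section 5.3.

### 2.4. The origin of the threshold

The following description is informal and is not used in the proofs. The minimizer satisfies $\ln(x_\alpha^\delta/x^*)=A^*q$ with $q>-1/\alpha$. This one-sided constraint reflects the linear growth of the residual in $Ax$; compare the conjugate functional computed in [8].

Values of $w$ below $-1/\alpha$ therefore cannot be reproduced. Their total mass is at most of order $1/\Psi(1/\alpha)$, but they may be needed in (3) to cancel positive values of $w$ of size $P$. Without that cancellation, a spike of height $e^P$ appears, which is harmless only if $P\lesssim\ln\Psi(1/\alpha)$. The positive part of $w$ must then be cut off at this level too, at a cost of $1/\Psi(\ln\Psi(1/\alpha))$. Requiring this cost to be $O(\alpha)$ leads to (5).

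## 3. NOTATIONS, ASSUMPTIONS AND PRELIMINARY RESULTS

**3.1.** The sets $\Omega$ and $\Sigma$ are bounded measurable subsets of Euclidean spaces. We write $w_\pm=\max\{\pm w,0\}$ and

$$\phi(u,v)=u\ln\frac uv-u+v,\qquad d(u,v)=\int\phi(u,v).$$

The inequality $\ln t\ge1-1/t$, applied to $t=\sqrt{u/v}$, gives

$$(\sqrt u-\sqrt v)^2\le\phi(u,v). \tag{6}$$

We also use the following inequality for non-negative functions of finite entropy [1, Lemma 3.3(v)]:

$$\|u-v\|_1^2\le\left(\tfrac23\|u\|_1+\tfrac43\|v\|_1\right)d(u,v). \tag{7}$$

If one of $u,v$ is a fixed function $\bar x$, then $E=\|u-v\|_1$ satisfies $E^2\le(2\|\bar x\|_1+\frac43E)\,d(u,v)$. Hence $E=O(\sqrt{d(u,v)})$ as $d(u,v)\to0$.

**3.2.** A *problem* is a triple $(A,x^*,\bar x)$, with a source element $w$, that satisfies the first three of the following assumptions. The fourth describes the admissible data.

(A1) The operator $Ax(s)=\int_\Omega a(s,t)x(t)\,dt$ is compact from $L^1(\Omega)$ to $L^1(\Sigma)$, and $a\ge0$.

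(A2) The functions $x^*$ and $A\mathbf 1$ are bounded and bounded away from zero.

(A3) The function $\bar x\in L^1(\Omega)$ is positive, $y=A\bar x$ is bounded, and (3) holds with $w\in L^1(\Sigma)$.

(A4) The data $y^\delta$ are bounded and bounded away from zero, and $d(y^\delta,y)\le\delta^2$.

Here $A^*w(t)=\int_\Sigma a(s,t)w(s)\,ds$. This is defined almost everywhere, since $\int A^*|w|=\int|w|A\mathbf 1<\infty$.

If $x\ge0$ and $\int|w|Ax<\infty$, Fubini's theorem gives

$$d(x,x^*)=d(\bar x,x^*)+d(x,\bar x)+\int_\Sigma w\,(Ax-y). \tag{8}$$

In particular, $\bar x$ is the maximum entropy solution, and all the standing assumptions of [1] hold. Boundedness of $y$ is automatic when $w\in L^\infty$.

Upper bounds will be proved for *a priori* choices of $\alpha$, uniformly over the data (A4), with constants that depend on the problem. Lower bounds will be proved for

$$\mathcal E(\delta)=\sup_{y^\delta\text{ as in (A4)}}\ \inf_{\alpha>0}\ \|x_\alpha^\delta-\bar x\|_1,$$

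so they apply to every parameter choice rule.

**3.3.** By [1, Propositions 4.1 and 4.2], the functional (2) has a unique minimizer, which is bounded away from zero.

**Lemma.** *The function $q=(y^\delta/Ax_\alpha^\delta-1)/\alpha$ is bounded, and $\ln(x_\alpha^\delta/x^*)=A^*q$.*

*Proof.* Put $x=x_\alpha^\delta$. By (A2), $Ax$ is bounded away from zero, so $q$ is bounded. For $h\in L^\infty(\Omega)$ and small $|\varepsilon|$, the function $x+\varepsilon h$ is still bounded away from zero. By dominated convergence, (2) can be differentiated at $\varepsilon=0$. This gives $-\alpha\int qAh+\alpha\int h\ln(x/x^*)=0$ for every such $h$. □

**3.4.** For $P>0$, define

$$H(P)=\|A^*\min\{w_+,P\}\|_\infty .$$

**Lemma.** *For every $\varepsilon>0$ there is a constant $c_\varepsilon$ such that $H(P)\le c_\varepsilon+\varepsilon P$ for all $P>0$.*

*Proof.* The image of the unit ball under $A$ is relatively compact in $L^1(\Sigma)$, hence uniformly integrable. Thus $\|A^*\chi_U\|_\infty=\sup_{\|x\|_1\le1}\int_UAx$ tends to zero with the measure of $U$. Choose $P_0>0$ such that this norm is at most $\varepsilon$ for $U=\{w>P_0\}$, and use $\min\{w_+,P\}\le P_0+P\chi_U$. □

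## 4. ERROR ESTIMATES FOR UNBOUNDED SOURCE ELEMENTS

**4.1.** We first compare the minimizer with functions that have a bounded source element.

**Lemma.** *Let $v\in L^\infty(\Sigma)$ satisfy $v\ge-1/\alpha$, and put $x_v=x^*e^{A^*v}$. Then*

$$d(\bar x,x_\alpha^\delta)\le d(\bar x,x_v)+\frac{2\delta^2}\alpha+2\alpha\int_\Sigma yv^2 .$$

*Proof.* Put $x=x_\alpha^\delta$, $z=Ax$ and $g=1+\alpha v\ge0$. Both $d(\bar x,x)$ and $d(\bar x,x_v)$ are finite, because $\int\bar x|A^*w|\le\int y|w|<\infty$. By Lemma 3.3,

$$d(\bar x,x_v)-d(\bar x,x)=d(x,x_v)+\int_\Omega(\bar x-x)\ln\frac x{x_v}\ge\int_\Sigma(y-z)(q-v).$$

The arithmetic–geometric mean inequality gives

$$\alpha(y-z)(q-v)=\frac{yy^\delta}z+gz-y^\delta-gy\ge-\big(\sqrt{y^\delta}-\sqrt{gy}\big)^2 .$$

By (6) and $|1-\sqrt g|\le\alpha|v|$, the last square is at most $2\phi(y^\delta,y)+2\alpha^2yv^2$. Integration completes the proof. □

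**4.2.** The source element is now truncated at two different levels.

**Proposition.** *There is a constant $c$, depending only on the problem, such that for all $\alpha,P>0$,*

$$d(\bar x,x_\alpha^\delta)\le c\left[\frac{\delta^2}\alpha+\alpha\int v^2+\int(w-P)_++e^{H(P)}\int\Big(w_--\frac1\alpha\Big)_+\right], \tag{9}$$

*where $v=\max\{-1/\alpha,\min\{w,P\}\}$.*

*Proof.* Write $w-v=r_1-r_2$, with $r_1=(w-P)_+$ and $r_2=(w_--1/\alpha)_+$. Put $u=\ln(\bar x/x_v)=A^*r_1-A^*r_2$, so that

$$\phi(\bar x,x_v)=\bar xu+x_v-\bar x .$$

Where $u\ge0$, this is at most $\bar xu\le\bar xA^*r_1$. Where $u<0$, it is at most

$$x_v(1-e^u)\le-x_vu\le x^*e^{H(P)}A^*r_2 .$$

Consequently,

$$d(\bar x,x_v)\le\int yr_1+e^{H(P)}\int(Ax^*)\,r_2 .$$

Since $y$ and $Ax^*$ are bounded, (9) follows from Lemma 4.1. □

## 5. CONSTRUCTION OF SLOWLY CONVERGENT PROBLEMS

**5.1.** A *block* is a finite-dimensional version of the problem, with prior $\mathbf 1$. It consists of positive weights $\mu_j$ and $\nu_i$ on the solution and data coordinates, an invertible non-negative matrix $G=(g_{ij})$, and a vector $w$. Put

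$$(G^*q)_j=\frac1{\mu_j}\sum_i\nu_ig_{ij}q_i,\qquad\bar x=\exp(G^*w),\qquad y=G\bar x .$$

For positive data $f$ and a parameter $\gamma>0$, let $x$ be the unique minimizer of

$$F(x;\gamma)=\sum_i\nu_i\,\phi(f_i,(Gx)_i)+\gamma\sum_j\mu_j\,\phi(x_j,1).$$

It is positive and satisfies

$$\ln x=G^*q,\qquad q_i=\frac1\gamma\left(\frac{f_i}{(Gx)_i}-1\right)>-\frac1\gamma . \tag{10}$$

The *error* of the block is $E=\sum_j\mu_j|x_j-\bar x_j|$. Throughout this section, $0<\eta\le1/4$.

**5.2.** Two elementary blocks account for the usual noise amplification and the usual bias.

For $0<\beta\le1$, the block $N(\beta)$ is one-dimensional, with $\mu=1$, $\nu=\beta$, $G=1$ and $w=0$. Thus $\bar x=y=1$.

For $0<\tau\le1$, the block $S(\eta,\tau)$ has

$$\mu=\nu=(1,1),\qquad G=\frac12\begin{pmatrix}1+\eta&1-\eta\\1-\eta&1+\eta\end{pmatrix},\qquad w=(\tau,-\tau).$$

Thus $\bar x=(e^{\tau\eta},e^{-\tau\eta})$.

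**Lemma.**

(i) *In $N(\beta)$, with $f=1+\eta$ and $\gamma\le\beta$, one has $E\ge\eta/3$.*

(ii) *In $S(\eta,\tau)$, with $f=y$ and $\gamma\ge\eta^2$, one has $E\ge\tau\eta/10$.*

*Proof.* (i) By (10), $1+\eta-x=(\gamma/\beta)x\ln x$. Hence $1<x<1+\eta$ and $1+\eta-x\le(1+\eta)(x-1)$. It follows that $x-1\ge\eta/(2+\eta)$.

(ii) Suppose that $E<\tau\eta/10\le1/40$. Then all coordinates of $x$, $\bar x$ and $z=Gx$ exceed $3/4$, and those of $\bar x$ are below $4/3$. Since $\det G=\eta$, (10) gives

$$\ln\frac{x_1}{x_2}=\eta(q_1-q_2)=\frac{\eta^2}\gamma\,\frac{\bar x_1x_2-\bar x_2x_1}{z_1z_2}\le\Big(\frac43\Big)^3E .$$

On the other hand, $\ln(x_1/x_2)\ge2\tau\eta-\frac43E$. Thus $2\tau\eta\le4E$, a contradiction. □

**5.3.** The third block exploits the constraint $q_i>-1/\gamma$. Let $6\le P\le K$ and $\theta=e^{-P/2}$, so that $\theta<1/20$. The block $T(\eta,P,K)$ is given by

$$\mu=\Big(\eta^2,\frac{\theta\eta^2}P,1\Big),\qquad\nu=\Big(\frac{\eta^2}P,\frac{\theta\eta^2}K,\frac\eta P\Big),\qquad G=\begin{pmatrix}1&\theta&0\\0&1&0\\0&\theta\eta&1\end{pmatrix},\qquad w=(P,-K,0).$$

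Direct computation gives

$$G^*q=\Big(\frac{q_1}P,\ \ q_1+\frac PKq_2+q_3,\ \ \frac\eta Pq_3\Big). \tag{11}$$

The two large entries of $w$ cancel in the second coordinate. Hence $\bar x=(e,1,1)$ and $y=(e+\theta,1,1+\theta\eta)$. The next lemma shows that, when this cancellation is unavailable, an error appears in the third coordinate, which has weight one.

**Lemma.** *In $T(\eta,P,K)$, with $f=y$ and $8/K\le\gamma\le\eta/P$, one has $E\ge\eta/21$.*

*Proof.* Put $\xi=q_1/P$, $\zeta=q_3/P$ and $h=\theta x_2$. By (10) and (11), $x_1=e^\xi$ and $x_3=e^{\eta\zeta}$. Since $q_2>-1/\gamma\ge-K/8$,

$$\ln h>P\big(\xi+\zeta-\tfrac58\big). \tag{12}$$

The definitions of $q_1$ and $q_3$ read

$$(e^\xi+h)(1+\gamma P\xi)=e+\theta,\qquad(e^{\eta\zeta}+\eta h)(1+\gamma P\zeta)=1+\theta\eta . \tag{13}$$

Suppose that $|\zeta|\le1/20$. Since $\gamma P\le\eta$, the second equation in (13) gives

$$\eta h\le\frac{1+\eta/20}{1-\eta/20}-\Big(1-\frac\eta{20}\Big)<\frac\eta6 .$$

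Thus $h<1/6$, and (12) yields $\xi<5/8+1/20<\ln2$. The first equation in (13) now gives

$$e<\Big(2+\frac16\Big)(1+\eta)\le\frac{65}{24},$$

which is false. Therefore $|\zeta|>1/20$, and

$$E\ge|x_3-1|\ge1-e^{-\eta/20}\ge\eta/21 .\qquad\square$$

**5.4.** Every block above has dimension at most three, weights at most one, and row sums of $G$ in $[1,2]$. It also satisfies

$$G^*\mathbf 1\le3,\qquad e^{-1}\le\bar x\le e,\qquad\sum_i\nu_i|w_i|\le2 .$$

We call a problem a *model problem* if $\Omega$ and $\Sigma$ are bounded intervals, $A$ is injective, $x^*=1$ and $e^{-1}\le\bar x\le e$.

**Proposition.** *Let $B_1,B_2,\dots$ be blocks of the types $N,S,T$. Let $\lambda_m,\sigma_m\in(0,1]$ satisfy $\sum\lambda_m<\infty$ and $\sigma_m\to0$. Then there is a model problem with the following properties, where $\nu_i$ and $w_i$ refer to $B_m$.*

(i) *The set $\Sigma$ is partitioned into intervals $J_{mi}$ of length $\lambda_m\sigma_m\nu_i$, on which the source element equals $w_i/\sigma_m$.*

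(ii) *Suppose that $y^\delta$ is constant on each of these intervals. Then $\|x_\alpha^\delta-\bar x\|_1\ge\lambda_mE_m$ for every $m$, where $E_m$ is the error of $B_m$ for the corresponding data and $\gamma=\alpha/\sigma_m$.*

(iii) *If $B_m=N(\beta)$ and $y^\delta=y+\eta\chi_{J_{m1}}$, then $e^{-1}\le y^\delta\le2e$ and*

$$d(y^\delta,y)\le\|y^\delta-y\|_2^2=\lambda_m\sigma_m\beta\eta^2 .$$

*Proof.* Form $\Omega$ by placing intervals $I_{mj}$ of length $\lambda_m\mu_j$ end to end, and form $\Sigma$ from the $J_{mi}$ in the same way. For $s\in J_{mi}$ and $t\in I_{mj}$, let $\hat s,\hat t\in(0,1)$ be their relative positions in these intervals, and set

$$a(s,t)=\frac{g_{ij}}{|I_{mj}|}\,k(\hat s-\hat t),\qquad k(u)=\frac3{5-4\cos2\pi u}. \tag{14}$$

Set $a(s,t)=0$ when $s$ and $t$ belong to different blocks. The Poisson kernel $k$ is positive, is at most $3$, and has Fourier coefficients $2^{-|l|}$, $l\in\mathbb Z$. In particular, it has mean one.

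Each matrix $G$ is invertible and periodic convolution with $k$ is injective, so $A$ is injective. The part of $A$ belonging to $B_m$ is compact, since its kernel is smooth on each of finitely many rectangles. Its $L^1$ norm is at most $3\sigma_m\to0$. Hence $A$ is compact.

On functions that are constant on the intervals, $A$ acts blockwise as $G$, and $A^*$ acts as $\sigma_mG^*$. Let $\bar x$ take the values of the block solutions. Then (A2), (A3) and (i) hold. Statement (iii) follows from $\phi(1+\eta,1)\le\eta^2$.

To prove (ii), let $\Pi$ denote averaging over the intervals, on either $\Omega$ or $\Sigma$. Then $A\Pi=\Pi A$. By Jensen's inequality, replacing $x$ by $\Pi x$ increases neither term in (2). The unique minimizer is therefore constant on each $I_{mj}$. On such functions, (2) equals

$$\sum_m\lambda_m\sigma_mF_m(x;\alpha/\sigma_m),$$

where $F_m$ is the functional of $B_m$. Each summand depends only on its own block and is minimized separately. □

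## 6. CONVERGENCE RATES

**6.1.** Let $\Psi:[0,\infty)\to[0,\infty)$ be non-decreasing, with $\Psi(t)\ge t^2$. Denote by $\mathcal W_\Psi$ the class of problems that have a source element with

$$I=\int_\Sigma|w|\,\Psi(|w|)<\infty .$$

The function $R_C$ of (4) satisfies $R_C(\delta)\ge\sqrt{2\delta}$, and it tends to zero with $\delta$. The following result identifies all rates that are valid on $\mathcal W_\Psi$.

**Proposition.**

(i) *For each $C\ge1$, there is a choice $\alpha=\alpha(\delta)$, depending only on $\Psi$ and $C$, such that*

$$\|x_\alpha^\delta-\bar x\|_1=O(R_C(\delta))$$

*for every problem in $\mathcal W_\Psi$.*

(ii) *Let $\rho$ be a positive function such that $R_C(\delta)=O(\rho(\delta))$ fails for every $C\ge1$. Then $\mathcal W_\Psi$ contains a model problem with*

$$\limsup_{\delta\to0}\ \mathcal E(\delta)/\rho(\delta)=\infty .$$

*Proof.* (i) For $L\ge2$, apply (9) with $\alpha=1/L$ and $P=C\ln\Psi(L)$. One has

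$$\int v^2\le\int w^2<\infty,\qquad\int(w-P)_+\le\frac I{\Psi(P)},\qquad\int(w_--L)_+\le\frac I{\Psi(L)} .$$

Lemma 3.4, with $\varepsilon=1/(2C)$, gives $e^{H(P)}\le e^{c_\varepsilon}\Psi(L)^{1/2}$. Since $\Psi(L)^{-1/2}\le1/L$, it follows that

$$d(\bar x,x_\alpha^\delta)\le c'\left[\delta^2L+\frac1L+\frac1{\Psi(C\ln\Psi(L))}\right], \tag{15}$$

with $c'$ independent of $L$ and $\delta$. Choose $L$ to attain the infimum in (4) within a factor of two, and apply (7).

(ii) For each $n\ge1$, the hypothesis provides arbitrarily small $\delta_n$ with

$$R_{2n}(\delta_n)\ge n^28^n\rho(\delta_n).$$

Put

$$\eta_n=\tfrac12R_{2n}(\delta_n),\qquad L_n=\eta_n^2/\delta_n^2,\qquad P_n=2\ln\Psi(L_n).$$

Since $L_n\ge1/(2\delta_n)$, we may choose $\delta_n<1/n$ so small that $\eta_n\le1/4$ and $L_n\ge8n$. Then $P_n\ge6$. We now drop the index $n$ from $\eta,L,P$. Inserting $L$ in (4) gives

$$4\eta^2\le\eta^2+\frac1L+\frac1{\Psi(nP)} . \tag{16}$$

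At stage $n$, take the blocks $N(8n/L)$ and $S(\eta,1/n)$. If $L\eta^2>1$, take the block $T(\eta,P,L/n)$ as well. In that case, (16) and $\Psi(t)\ge t^2$ imply

$$\eta^2\Psi(nP)\le\tfrac12,\qquad nP\le1/\eta<L . \tag{17}$$

Thus $P\le L/n$, as Section 5.3 requires, and $\eta/P\ge\eta^2$. Give all blocks of stage $n$ the factors $\lambda=8^{-n}$ and $\sigma=1/n$, and apply Proposition 5.4.

*The resulting problem belongs to $\mathcal W_\Psi$.* The block $N$ contributes nothing to $I$, and $S$ contributes at most $2\lambda\Psi(1)$. Since $\theta=1/\Psi(L)$, the block $T$ contributes

$$\lambda\eta^2\big[\Psi(nP)+\theta\Psi(L)\big]\le\lambda$$

by (17). These contributions are summable over $n$.

*The error is large for every $\alpha$.* Add $\eta$ to the data on the block $N$ of stage $n$, and leave all other data exact. By Proposition 5.4(iii),

$$d(y^{\delta_n},y)\le\|y^{\delta_n}-y\|_2^2=8\lambda\eta^2/L\le\delta_n^2 .$$

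Let $\alpha>0$ and $\gamma=n\alpha$. Lemma 5.2(i) applies if $\gamma\le8n/L$, and Lemma 5.2(ii) applies if $\gamma\ge\eta^2$. In the remaining case, $8n/L<\gamma<\eta^2$. Then $L\eta^2>1$, so the block $T$ is present, and Lemma 5.3 applies because $\eta^2\le\eta/P$. In every case,

$$\|x_\alpha^{\delta_n}-\bar x\|_1\ge\frac{8^{-n}\eta_n}{21n}\ge\frac n{42}\,\rho(\delta_n).\qquad\square$$

**Remark.** As Hilbert space theory suggests, no rate better than $\sqrt\delta$ holds for all bounded source elements. If $\sqrt\delta=O(\rho(\delta))$ fails, choose $\delta_n$ with $\sqrt{\delta_n}\ge n^28^n\rho(\delta_n)$, and repeat the construction with $\eta_n=\sqrt{\delta_n}$ and $L_n=1/\delta_n$. No block $T$ occurs, so $\|w\|_\infty=1$, and again $\mathcal E(\delta_n)/\rho(\delta_n)\to\infty$.

**6.2.** We can now say exactly when the rate of [1] survives.

**Corollary.** *For $\Psi$ as in Section 6.1, the following statements are equivalent.*

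(a) *For every problem in $\mathcal W_\Psi$, the choice $\alpha\sim\delta$ gives $\|x_\alpha^\delta-\bar x\|_1=O(\sqrt\delta)$.*

(b) *For every model problem in $\mathcal W_\Psi$, one has $\mathcal E(\delta)=O(\sqrt\delta)$.*

(c) *The half-exponential condition (5) holds.*

*Proof.* Consider the auxiliary condition

$$\Psi(C\ln\Psi(L))\ge L/C\quad\text{for some }C\ge1\text{ and all large }L . \tag{18}$$

By (15) and (7), it implies (a), and (a) clearly implies (b).

Assume (b). By Proposition 6.1(ii), there are $C$ and $D$ such that $R_C(\delta)^2<D\delta$ for small $\delta$. Given a large $L$, take $\delta=D/L$. By (4), some $L'\ge2$ satisfies

$$\delta^2L'<D\delta,\qquad1/\Psi(C\ln\Psi(L'))<D\delta .$$

Then $L'<L$, and monotonicity gives $\Psi(C\ln\Psi(L))>L/D^2$. Enlarging $C$ yields (18).

It remains to compare (18) with (5). Assume (18), and put $L=2C\Psi(Ct)$ for large $t$. If $\Psi(L)<e^t$, then $L/C\le\Psi(Ct)=L/(2C)$, which is impossible. Hence (5) holds with $2C$ in place of $C$.

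Conversely, assume (5), and put $t=2\ln\Psi(L)$ for large $L$. If $C\Psi(Ct)\le L$, then $e^t\le\Psi(L)=e^{t/2}$, which is impossible. Hence (18) holds with $2C$ in place of $C$. □

**Examples.** Condition (5) holds if $\Psi(t)=\exp(t^\varepsilon)$ for large $t$, with any $\varepsilon>0$. Thus the assumption $w\in L^\infty$ of [1] can be replaced, when $y$ is bounded, by $\int\exp(|w|^\varepsilon)<\infty$ for some $\varepsilon>0$.

Condition (5) fails if $\Psi(t)=\exp((\ln t)^2)$ for large $t$. Considering $L\le\delta^{-2}$ and $L>\delta^{-2}$ separately in (4) gives $R_C(\delta)\ge\exp(-c(\ln|\ln\delta|)^2)$ for small $\delta$, with $c$ depending on $C$. Apply Proposition 6.1(ii) with $\rho(\delta)=\exp(-|\ln\delta|^{1/2})$. This produces a problem whose source element lies in every $L^p$, $p<\infty$, but for which no parameter choice gives any Hölder rate.

**6.3.** For source elements in $L^p$, a lower bound can be obtained at all small noise levels, and the smoothing of the operator can be taken into account. For $1\le r\le\infty$, consider the condition

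$$\|A^*v\|_\infty\le c\,\|v\|_r\quad\text{for all }v\in L^\infty(\Sigma). \tag{19}$$

For $r=\infty$, it always holds. For $r=2$, it says that $A$ maps $L^1$ boundedly into $L^2$. For $r=1$, it says that the kernel is bounded.

**Proposition.** *Let $1<p<\infty$, and consider problems that satisfy (19) and have $w\in L^p(\Sigma)$.*

(i) *If $r\le p$, the choice $\alpha\sim\delta$ gives $\|x_\alpha^\delta-\bar x\|_1=O(\delta^{\min\{1,p-1\}/2})$.*

(ii) *If $r>p$, the same choice gives*

$$\|x_\alpha^\delta-\bar x\|_1=O(|\ln\delta|^{-\kappa}),\qquad\kappa=\frac{p-1}{2(1-p/r)} .$$

(iii) *If $r>p$ and $\kappa'>\kappa$, there is a model problem of this kind such that*

$$\mathcal E(\delta)\ge|\ln\delta|^{-\kappa'}\quad\text{for all sufficiently small }\delta .$$

*Proof.* For $P\le1/\alpha$, the integrals in (9) satisfy

$$\alpha\int v^2=O(\alpha^{\min\{1,p-1\}}),\qquad\int(w-P)_+=O(P^{1-p}),\qquad\int(w_--1/\alpha)_+=O(\alpha^{p-1}).$$

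(i) By (19), $H$ is bounded. Take $P=1/\alpha$ and apply (7).

(ii) By (19), $H(P)\le c_1P^{1-p/r}$ for some $c_1>0$. Choose $P$ so that $c_1P^{1-p/r}=\frac{p-1}2\ln(1/\alpha)$. For small $\alpha$, one has $P\le1/\alpha$. The third term in (9) is then $O(|\ln\delta|^{-2\kappa})$, and the other terms are bounded by positive powers of $\delta$. Apply (7).

(iii) Fix $b$ with $1/(1-p/r)<b<2\kappa'/(p-1)$. In particular, $b>1$. Define

$$P_n=2^n,\qquad\lambda_n=n^{-2},\qquad\sigma_n=P_n^{1-b},\qquad\eta_n=P_n^{-b(p-1)/2},$$

$$L_n=\exp\frac{P_n}{2(p-1)},\qquad K_n=\sigma_nL_n,\qquad\alpha_n=\frac{\sigma_n\eta_n}{P_n}=P_n^{-b(p+1)/2}.$$

Choose $n_0\ge3$ such that $\eta_n\le1/4$, $P_n\le K_n$ and $8/L_n\le\alpha_{n+1}$ for all $n\ge n_0$. For these $n$, take the blocks $T(\eta_n,P_n,K_n)$ and $N(8/K_n)$, with factors $\lambda_n,\sigma_n$. Add one block $S(\eta_*,1)$, with factors $\lambda=\sigma=1$ and $\eta_*=\min\{1/4,\sqrt{\alpha_{n_0}}\}$. Apply Proposition 5.4.

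*Integrability of $w$.* We suppress the index $n$. In the block $T$, one has $\theta=L^{1-p}$. The source element takes the values $P^b$ and $-L$ on intervals of lengths $\lambda P^{-bp}$ and $\lambda\eta^2L^{-p}$, respectively, and vanishes on the third interval. The contribution to $\int|w|^p$ is at most $2\lambda$, so $w\in L^p$.

*Condition (19).* By (14) and Hölder's inequality, for $t\in I_{mj}$,

$$|A^*v(t)|\le3\|v\|_r\sum_i\sigma_m\frac{\nu_ig_{ij}}{\mu_j}\,|J_{mi}|^{-1/r}.$$

In the block $T$, use (11) and $\nu_3\ge\nu_1$. The summands with $i=1,3$ are at most $\lambda^{-1/r}P^{1-b(1-p/r)}$. The summand with $i=2$ is at most $P(\lambda\eta^2)^{-1/r}L^{p/r-1}$. In the block $N$, the only summand is $\lambda^{-1/r}(8/L)^{1-1/r}$. All three expressions tend to zero as $n\to\infty$, so (19) holds.

*The lower bound.* Given a small $\delta$, let $n$ be the least index with $L_n\ge\delta^{-2}$. Then $n>n_0$ and $P_n<8(p-1)|\ln\delta|$. Add $\eta_n$ to the data on the block $N(8/K_n)$. By Proposition 5.4(iii),

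$$d(y^\delta,y)\le\|y^\delta-y\|_2^2=8\lambda_n\eta_n^2/L_n\le\delta^2 .$$

Lemmas 5.2 and 5.3 give the following lower bounds for $\|x_\alpha^\delta-\bar x\|_1$:

- $\lambda_n\eta_n/3$, if $\alpha\le8/L_n$;
- $\lambda_l\eta_l/21$, if $8/L_l\le\alpha\le\alpha_l$ for some $l$ with $n_0\le l\le n$;
- $\eta_*/10$, if $\alpha\ge\alpha_{n_0}$.

By the choice of $n_0$, these ranges cover $(0,\infty)$. The sequence $\lambda_l\eta_l$ decreases to zero. Hence, for small $\delta$,

$$\mathcal E(\delta)\ge\frac{\lambda_n\eta_n}{21}=\frac{P_n^{-b(p-1)/2}}{21n^2}\ge|\ln\delta|^{-\kappa'},$$

because $n=O(\ln|\ln\delta|)$ and $b(p-1)/2<\kappa'$. □

The case $r=\infty$ gives the exponent $(p-1)/2$ stated in the Introduction. The case $p=2$ gives a sharp dichotomy. A square-integrable source element yields $O(\sqrt\delta)$ if $A$ maps $L^1$ into $L^2$. If $A$ is only known to map $L^1$ into $L^{r'}$ for some $r'<2$, the worst-case rate is logarithmic.

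**6.4. Comparison with least squares.** The data used in all the lower bounds above satisfy $\|y^\delta-y\|_2\le\delta$. Suppose that $w\in L^2$, and let $\hat x$ minimize

$$\|Ax-y^\delta\|_2^2+\alpha\,d(x,x^*),\qquad x\ge0 .$$

A minimizer exists, because the functional is convex and lower semicontinuous, and the sublevel sets of $d(\cdot,x^*)$ are weakly compact [1, Lemma 3.4(iv)].

The standard argument, which goes back to [2], applies unchanged. Comparison with $\bar x$ shows that $A\hat x\in L^2$, and (8) gives

$$\|A\hat x-y^\delta\|_2^2+\alpha\,d(\hat x,\bar x)\le\delta^2+\alpha\|w\|_2\big(\|A\hat x-y^\delta\|_2+\delta\big).$$

Hence $d(\hat x,\bar x)\le(\delta+\alpha\|w\|_2/2)^2/\alpha$. By (7), $\|\hat x-\bar x\|_1=O(\sqrt\delta)$ for $\alpha\sim\delta$.

Thus, for $p\ge2$, the operator, solution, regularizer and data of Proposition 6.3(iii) give the rate $O(\sqrt\delta)$ with the least squares residual. With the KL residual, they give at best a logarithmic rate, for every choice of $\alpha$.

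**6.5. Scope of the results.** The lower bounds are worst-case statements over the class of operators admitted in [1]. By Proposition 6.3(i), the logarithmic behaviour cannot occur for bounded kernels. We have not determined whether it occurs for convolution operators with unbounded kernels, and we have not treated random Poisson data.
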